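\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^\top}
\newcommand{\one}{\mathbf{1}}
\newcommand{\slo}{\underline{\sigma}}
\newcommand{\shi}{\overline{\sigma}}

\begin{document}

\title{Learning an Input-Output Network:\\
Aggregate Fluctuations and the Speed of Belief Convergence\\ in a Cobb--Douglas Economy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies an $n$-sector Cobb--Douglas economy with a one-period delivery lag, non-increasing returns and log-normal shocks in every sector. Firms estimate their input elasticities from their own output, under a zero-truncated Gaussian prior. Nasini, Nessah and Wigniolle left the convergence of these beliefs open. When log input shares and log labor are bounded, we prove that long-memory beliefs converge to the truth almost surely, and that short-memory beliefs almost surely do not converge. Our main result identifies what governs the speed of learning. Let $1/K$ be the smallest variance of a weighted average of sectoral log outputs. Suppose that firms have boundedly many suppliers and do not know their productivity level, and that allocations depend continuously on beliefs. Then, in every network, the total error after $t$ periods is asymptotically of order $K/\sqrt t$, within a factor $\sqrt{\log n}$. When $K\gg\log n$, firms overestimate their returns to scale by the same order. The upper bound also holds in finite time, up to logarithms, in a competitive economy whose plans are revised at intervals of order $\log n$. Undiversifiable fluctuations thus speed up learning. For random networks with power-law numbers of customers we compute the exact growth exponent of $K$. Its transition occurs at a tail index strictly below the granular threshold of two.
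\end{abstract}

\section{Introduction}\label{sec:intro}

General equilibrium theory endows firms with exact knowledge of their technology. Actual firms acquire this knowledge by producing \citep{arrow}, and production need not be informative. An agent who settles on one course of action stops generating the evidence that would correct it \citep{rothschild,lairobbins}. For a single agent who estimates an intercept and a slope, \citet{kky} have recently shown that this failure is generic under smooth decision rules. It is natural to ask whether a market economy does better, and how the answer depends on its size and structure.

\citet{nnw} study this question in a multi-sector economy where firms update their beliefs by maximum a-posteriori (MAP) estimation. They analyze one unknown parameter per firm. They then derive the estimator for a firm that must learn a whole row of the input-output matrix, and leave its convergence open. Their multi-sector setting is motivated by a second literature, which explains why sectoral shocks may fail to average out \citep{horvath,gabaix,acot}. They suggest that this failure makes the estimates of returns to scale noisier.

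We show that, in the input-output economy, such fluctuations play the opposite role. Shocks to suppliers move a firm's inputs and so provide it with experiments. Since elasticities are non-negative, estimation noise on an irrelevant input can only create a link that does not exist. Many small false links add up to a diversified basket of inputs, and the firm can refute its belief in this basket only if the basket fluctuates. The relevant quantity is therefore
\[
K=\Big(\min\Big\{\operatorname{Var}\Big(\sum_j u_j\log x_j\Big):\ u\ge 0,\ \sum_j u_j=1\Big\}\Big)^{-1},
\]
where $x_j$ is the stationary output of sector $j$. With $n$ sectors, $K$ is of order $n$ when shocks diversify, and it is bounded when all sectors depend on a common supplier.

We obtain four results. All of them assume Cobb--Douglas technologies with non-increasing returns, independent log-normal shocks in every sector, and bounded log input shares and log labor.

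Firstly, long-memory beliefs converge almost surely to the true matrix, whereas short-memory beliefs are almost surely unbounded (Proposition~\ref{prop:conv}). Under these assumptions, this answers the question of \citet{nnw} and reverses their ranking of the two rules.

Secondly, we determine the asymptotic speed of learning in every network (Proposition~\ref{prop:main}, our main result). Suppose that the productivity level is also unknown and that allocations depend continuously on beliefs. The $\ell_1$ error of firm $i$ is then of order $K_i/\sqrt t$, from above and below, within a factor $\sqrt{\log n}$. Here $K_i$ is a firm-specific version of $K$, of the same order as $K$ when the firm has boundedly many suppliers. For such a firm, if $K\gg\log n$, the estimated returns to scale have an upward bias of the same order.

Thirdly, we give bounds at finite dates, including dates $t\ll n$. The upper bound (Proposition~\ref{prop:upper}) requires plans to be fixed for a number of periods of order $\log K_i$. It shows that a competitive economy with a common supplier and sparse technologies is learned in a time polylogarithmic in $n$. The lower bound (Proposition~\ref{prop:lower}) holds for unknown productivity and allows deliberate experimentation. It shows that missing aggregate volatility has to be made up for by reallocating inputs.

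Finally, in a random network where each sector draws a fixed number of suppliers from a power law, we compute $\lim\log K/\log n$ (Proposition~\ref{prop:power}). There is a range of tail indices in which aggregate output is granular and yet $K=n^{1-o(1)}$.

The closest mathematical work is on non-negative least squares. \citet{meinshausen} and \citet{slawski} discovered that the sign constraint acts as a regularizer when no convex combination of the regressors is small. For a fixed design they prove upper bounds in terms of the sample analogue of $1/K$, and \citet{slawski} also use a close relative of $1/K_i$ and exhibit overfitting for orthonormal designs. We add lower bounds that match up to logarithms for every network, and we treat regressors that are generated by the estimates of all the firms. That exogenous variation can replace experimentation is known from stochastic regression \citep{laiwei} and from the analysis of greedy bandit algorithms \citep{kannan,sivakumar,bastani}. Here the variation is produced by the network that is being learned. To our knowledge, the two-sided link with aggregate fluctuations and the power-law exponent are new.

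Section~\ref{sec:model} presents the model and Section~\ref{sec:eq} its equilibrium. Section~\ref{sec:paths} treats convergence, Section~\ref{sec:speed} the speed of learning, and Section~\ref{sec:power} power-law networks. Section~\ref{sec:concl} concludes. The proofs are in Appendix~\ref{app:proofs}, and Appendix~\ref{app:notation} lists the notation.

\section{The model}\label{sec:model}

We use the multi-input economy of \citet[Section 8]{nnw}, whose timing is that of \citet{longplosser}. There are $n\ge2$ sectors, each with a representative firm.

\paragraph{The producers.} At date $t\ge1$, firm $i$ uses labor $l_i(t)$ and quantities $y_{ij}(t)$ of the $n$ goods to produce
\begin{equation}\label{eq:tech}
x_i(t)=e^{m_i+\varepsilon_i(t)}\,l_i(t)^{1-\phi}\prod_{j=1}^n y_{ij}(t)^{\beta^*_{ij}} .
\end{equation}
The material intensity $\phi\in(0,1)$ is known. The row $\beta_i^*$ of the matrix $B^*=(\beta^*_{ij})$ is not. (Our $\beta_{ij}$ is written $\phi\beta_{ij}$ in the cited paper.) The returns to scale are $\zeta_i^*=1-\phi+\sum_j\beta^*_{ij}$. The \emph{suppliers} of firm $i$ form the set $\mathcal S_i=\{j:\beta^*_{ij}>0\}$, of size $d_i$. The firm knows neither $\mathcal S_i$ nor $d_i$.

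\begin{assumption}\label{ass:tech}
The matrix $B^*$ is non-negative and $\zeta_i^*\le1$ for all $i$. The shocks $\varepsilon_i(t)\sim N(0,\sigma_i^2)$ are independent, with $0<\slo\le\sigma_i\le\shi$.
\end{assumption}

\paragraph{Market clearing.} Output is consumed or used as an input one period later, so that $x_j(t-1)=c_j(t)+\sum_i y_{ij}(t)$. Let $h_{ij}(t)=y_{ij}(t)/x_j(t-1)$ be the share of good $j$ that goes to firm $i$. The initial output $x(0)$ is non-random. We allow any mechanism for setting shares and labor that satisfies the following condition.

\begin{assumption}\label{ass:alloc}
There are an integer $D\ge1$ and a number $H\ge1$ with the following properties. For $kD<t\le(k+1)D$, the quantities $h_{ij}(t)$ and $l_i(t)$ are measurable functions of $x(0),\dots,x(kD)$. Moreover $|\log h_{ij}(t)|$, $|\log l_i(t)|$, $|m_i|$ and $|\log x_i(0)|$ are at most $H$.
\end{assumption}

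We call $D$ the planning period. The case $D=1$, in which plans are revised at every date, is the one in \citet{nnw}.

\paragraph{Decision-estimation dynamics.} Put $z_i(t)=(\log y_{ij}(t))_{j\le n}$. After producing, firm $i$ observes
\[
s_i(t)=\log x_i(t)-(1-\phi)\log l_i(t)=m_i+z_i(t)\T\beta_i^*+\varepsilon_i(t).
\]
Its prior for $\beta_i^*$ is a zero-truncated Gaussian with location $\beta_i(0)\in[0,1]^n$ and scale $\tau_i$. Let $\lambda_i=\sigma_i^2/\tau_i^2\in(0,\overline\lambda]$. The \emph{path-dependent} (long-memory) MAP estimate is
\begin{equation}\label{eq:PD}
\beta_i(t)=\arg\min_{\beta\ge0}\ \min_{m}\ \sum_{\ell=1}^t\big(s_i(\ell)-m-z_i(\ell)\T\beta\big)^2+\lambda_i\|\beta-\beta_i(0)\|_2^2 .
\end{equation}
If the productivity level is \emph{known}, as in \citet{nnw}, then $m$ is fixed at $m_i$. If it is \emph{unknown}, then $m$ ranges over $\R$, which corresponds to a flat prior. Knowing $m_i$ means knowing exactly the mean log output at the input bundle $(1,\dots,1)$, which depends on the units of measurement and which the firm may never have used. We therefore regard unknown productivity as the leading case.

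The \emph{path-independent} (short-memory) estimate of \citet{nnw}, for known productivity, is
\begin{equation}\label{eq:PI}
\beta_i(t)=\arg\min_{\beta\ge0}\ \big(s_i(t)-m_i-z_i(t)\T\beta\big)^2+\lambda_i\|\beta-\beta_i(t-1)\|_2^2 .
\end{equation}
Under either rule, $B(t)$ is the matrix of estimates and $\zeta_i(t)=1-\phi+\sum_j\beta_{ij}(t)$ is the estimated returns to scale. Some results also require that allocations be driven by beliefs alone.

\begin{assumption}\label{ass:passive}
All firms use \eqref{eq:PD}. For $kD<t\le(k+1)D$, the shares and labor inputs at date $t$ are given by a fixed continuous function of $B(kD)$.
\end{assumption}

All probabilities are computed under the true parameters. The letters $c$ and $C$ denote positive constants that depend only on $\phi,\slo,\shi,\overline\lambda$ and may change between occurrences. In particular, they do not depend on $n$ or on the network.

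\section{The equilibrium}\label{sec:eq}

The multi-input economy of \citet{nnw} does not specify how inputs are allocated. We check that our assumptions hold in a competitive version of it.

The consumer has utility $\sum_t\rho^t\big(c_0(t)+\sum_j\log c_j(t)\big)$, with $\rho\in(0,1)$. This is the logarithmic limit of the preferences in that paper, and it implies that one unit of the numeraire is spent on each good. The numeraire is produced competitively, one for one, from labor. Labor is abundant enough for this sector to be active, so the wage is one.

Firms treat their estimates as certain when they decide \citep{kreps}. They also apply a rule of thumb: firm $i$ acts on the Euclidean projection $\hat\beta_i$ of $\beta_i(kD)$ onto $\{\beta:\beta_j\ge\phi/n^2,\ \sum_j\beta_j\le\phi\}$. In a \emph{temporary equilibrium}, current markets clear and each firm maximizes its discounted expected profit at given prices. The price it expects for its product is, state by state, the one at which spending on that product stays at its current level.

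\begin{proposition}[Temporary equilibrium]\label{prop:eq}
Let $\hat B$ have rows $\hat\beta_i$, and let $R=(I-\rho\hat B\T)^{-1}\one$. Then
\[
p_j(t)=\frac{R_j}{x_j(t-1)},\qquad h_{ij}(t)=\frac{\rho\hat\beta_{ij}R_i}{R_j},\qquad l_i(t)=\rho(1-\phi)R_i
\]
form a temporary equilibrium. It satisfies Assumption~\ref{ass:alloc}, with $H=O(\log n)$ if $\rho$ is fixed and $|m_i|$ and $|\log x_i(0)|$ are $O(\log n)$. If all firms use \eqref{eq:PD}, it satisfies Assumption~\ref{ass:passive}.
\end{proposition}

For any mechanism, log inputs split into a part due to shocks and a part due to decisions. Let $\Sigma=\operatorname{diag}(\sigma_i^2)$ and define
\begin{equation}\label{eq:X}
X(0)=0,\qquad X(t)=B^*X(t-1)+\varepsilon(t),\qquad \Gamma=\sum_{k\ge0}(B^*)^k\,\Sigma\,(B^{*\top})^k .
\end{equation}
The matrix $\Gamma$ is the stationary covariance of log outputs when shares and labor are constant.

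\begin{lemma}\label{lem:split}
Under Assumptions~\ref{ass:tech} and~\ref{ass:alloc},
\[
z_i(t)=X(t-1)+b_i(t),\qquad \|b_i(t)\|_\infty\le\bar H:=3H/(1-\phi).
\]
For $t\le(k+1)D$, the vector $b_i(t)$ is determined by the shocks up to date $kD$. If shares and labor converge to non-random limits, then $b_i(t)$ converges to a non-random vector $b_i^\circ$.
\end{lemma}

\section{The learning paths}\label{sec:paths}

\begin{proposition}[Convergence of beliefs]\label{prop:conv}
Let Assumptions~\ref{ass:tech} and~\ref{ass:alloc} hold, with any $D\ge1$.
\begin{itemize}
\item[(i)] If firm $i$ uses the path-dependent rule \eqref{eq:PD}, with known or unknown productivity, then almost surely $\|\beta_i(t)-\beta_i^*\|_2=O(\sqrt{\log t/t})$.
\item[(ii)] If firm $i$ uses the path-independent rule \eqref{eq:PI}, then almost surely, for every $A>0$, the dates at which $\zeta_i(t)>A$ have positive lower density. In particular $\beta_i(t)$ does not converge.
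\end{itemize}
\end{proposition}

Part (i) holds because a bounded adjustment of shares cannot offset unbounded supply shocks. Market clearing therefore provides the excitation that least squares requires \citep{laiwei}. Part (ii) concerns realized paths. The advantage of short memory found by \citet{nnw} is obtained in one dimension, under a mean-field approximation in which the shocks are averaged out.

The constant in part (i) depends on $n$ and on the network. In a large economy it determines whether learning takes place over any relevant horizon, and we now turn to it.

\section{The speed of learning}\label{sec:speed}

\subsection{Undiversifiable fluctuations}

The error $\beta_i(t)-\beta_i^*$ always lies in the cone $\mathcal C_i=\{u\in\R^n:u_j\ge0\text{ for }j\notin\mathcal S_i\}$. Define the \emph{diversification indices}
\begin{equation}\label{eq:K}
K=\max_{u\ge0,\ u\ne0}\frac{\|u\|_1^2}{u\T\Gamma u},\qquad K_i=\max_{u\in\mathcal C_i,\ u\neq0}\frac{\|u\|_1^2}{u\T\Gamma u}.
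\end{equation}
Thus $1/K$ is the least variance of a portfolio of sectors without short positions. In $1/K_i$, short positions are allowed in the suppliers of firm $i$. If some index of aggregate log output, with non-negative weights summing to one, has variance $v$, then $K\ge1/v$.

\begin{lemma}[Size of the indices]\label{lem:K}
Let Assumption~\ref{ass:tech} hold.
\begin{itemize}
\item[(i)] $c\max\{1,K,d_i\}\le K_i\le C\min\{n,(1+d_i)K\}$.
\item[(ii)] If every column of $B^*$ sums to at most one, then $K\ge cn$.
\item[(iii)] If every sector has an elasticity of at least $a>0$ with respect to some member of a fixed set of $k$ sectors, then $K\le k/(a\slo)^2$.
\end{itemize}
\end{lemma}

\subsection{Limit properties}

\begin{proposition}[Speed of learning and bias in returns to scale]\label{prop:main}
Let Assumptions~\ref{ass:tech}--\ref{ass:passive} hold, with any $D\ge1$, and let the productivity of firm $i$ be unknown. As $t\to\infty$, the vector $\sqrt t\,(\beta_i(t)-\beta_i^*)$ converges in distribution to $\sigma_iU_i$, where
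\[
U_i=\arg\min_{u\in\mathcal C_i}\ \big(u\T\Gamma u-2g\T u\big),\qquad g\sim N(0,\Gamma).
\]
For every network,
\begin{equation}\label{eq:main}
\frac{c\,K_i}{\sqrt{\log n}}\ \le\ \E\|U_i\|_1\ \le\ C\,K_i\sqrt{\log n},
\end{equation}
and $\|U_i\|_1>cK_i/\sqrt{\log n}$ with probability at least $0.3$. If moreover $K_i\ge Cd_i\log n$, then the limit law of $\sqrt t\,(\zeta_i(t)-\zeta_i^*)$ has mean at least $\frac12\sigma_i\E\|U_i\|_1$.
\end{proposition}

The form of the limit is the usual one for a parameter on a boundary \citep{geyer,andrews}. The content of the proposition lies in \eqref{eq:main} and in the sign of the bias. Each firm estimates $n$ elasticities, but up to logarithms the network affects its error only through $K_i$. If aggregate output has variance $v$, then $\E\|U_i\|_1\ge c/(v\sqrt{\log n})$, so a stable aggregate forces slow learning on every such firm.

The law of $\sigma_iU_i$ does not depend on the prior. It is also unchanged when all the $\sigma_j$ are multiplied by a common factor, because shocks are both the noise and the experiments. What matters is the fraction of volatility that survives aggregation.\footnote{If $m_i$ is known, the same proof gives the proposition with $\Gamma+b_i^\circ b_i^{\circ\top}$ in place of $\Gamma$, both in $U_i$ and in $K_i$, and with constants that also depend on $H$. The speed then depends on the units of measurement through $b_i^\circ$.}

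\begin{example}\label{ex:ring}
Let $\sigma_i=\sigma$ and fix $a\in(0,\phi]$. In the ring, $\beta^*_{i,i+1}=a$ with indices modulo $n$. In the star, $\beta^*_{i1}=a$ for all $i$. All other entries vanish. Then
\[
\Gamma_{\rm ring}=\frac{\sigma^2}{1-a^2}\,I,\qquad \Gamma_{\rm star}=\sigma^2\Big(I+\frac{a^2}{1-a^2}\one\one\T\Big).
\]
These are the orthonormal and equicorrelated designs considered by \citet{slawski}. In both economies every firm has one supplier, the same returns to scale and the same output volatility. In the setting of Proposition~\ref{prop:main}, the limit law of $\sqrt t\,(\zeta_i(t)-\zeta_i^*)$ has mean
\[
(n-1)\sqrt{\frac{1-a^2}{2\pi}}\quad\text{in the ring},\qquad O(\sqrt{\log n})\quad\text{in the star}.
\]
The first value follows by minimizing coordinate by coordinate, and the second from \eqref{eq:main} and Lemma~\ref{lem:K}.
\end{example}

\subsection{Learning in finite time}

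Proposition~\ref{prop:main} lets $t$ grow with $n$ fixed. The next result shows that its upper bound can apply long before the firm has as many observations as unknowns.

\begin{proposition}[Upper bound at finite dates]\label{prop:upper}
Let Assumptions~\ref{ass:tech} and~\ref{ass:alloc} hold, let firm $i$ use \eqref{eq:PD} with known or unknown productivity, and let $\delta\in(0,\frac12]$.
\begin{itemize}
\item[(i)] If $D\ge C\log(2+K_i)$ and $t\ge CDH^2K_i\log(n/\delta)$, then with probability at least $1-\delta$,
\[
\|\beta_i(t)-\beta_i^*\|_1\le CDH\,K_i\sqrt{\frac{\log(n/\delta)}{t}} .
\]
\item[(ii)] Suppose that $d_i\ge1$, and that the firm knows its returns to scale and imposes them as a constraint in \eqref{eq:PD}. Then (i) holds for every $D\ge2$, with $K_i$ replaced by $d_i$.
\end{itemize}
\end{proposition}

The planning period gives shocks time to travel through the network before decisions respond. Without it, Assumption~\ref{ass:alloc} would allow the shares to offset all but very large shocks. Part (ii) locates the source of the difficulty. Once the returns to scale are known, the bound no longer depends on the rest of the network.

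Define the \emph{learning time} $T_i(\eta)$ as the least $T$ such that $\Pp(\|\beta_i(t)-\beta_i^*\|_1\le\eta)\ge3/4$ for all $t\ge T$.

\begin{corollary}[Learning time]\label{cor:time}
In the setting of Proposition~\ref{prop:main}, with $D\ge C\log(2+K_i)$,
\[
\frac{c}{\log n}\,\frac{K_i^2}{\eta^2}\ \le\ T_i(\eta)\ \le\ CD^2H^2\log n\,\frac{K_i^2}{\eta^2}.
\]
The upper bound holds for all $\eta\in(0,1]$. The lower bound holds for all $\eta$ below a threshold that depends on the economy.
\end{corollary}

In the equilibrium of Proposition~\ref{prop:eq}, both $H$ and $D$ can be taken of order $\log n$, so the two bounds differ by a factor $O(\log^6n)$. The star is then learned in time polylogarithmic in $n$. For small $\eta$, the ring needs a time of order $n^2/\eta^2$, up to logarithms.

A lower bound at finite dates must account for the information that the firm obtains from changes in its allocation. For weights $u\ge0$ with $\|u\|_1=1$, we measure these changes by the \emph{cumulative reallocation}
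\begin{equation}\label{eq:M}
M_t=\min_{b\in\R^n}\ \E\sum_{\ell=1}^t\sum_{j=1}^n u_j\big(b_{ij}(\ell)-b_j\big)^2 .
\end{equation}
If all shares and labor inputs are constant, then $b_i(\ell)$ converges geometrically and $M_t\le CH^2$.

\begin{proposition}[Lower bound at finite dates]\label{prop:lower}
Let Assumptions~\ref{ass:tech} and~\ref{ass:alloc} hold, with any $D\ge1$. Fix $u\ge0$ with $\|u\|_1=1$, and put $v=u\T\Gamma u$ and $Q_t=1+tv\log n+M_t$.
\begin{itemize}
\item[(i)] Let firm $i$ use \eqref{eq:PD} with unknown productivity. For each $\delta\in(0,\frac12]$ there is $c_\delta>0$, depending only on $\delta,\phi,\slo,\shi,\overline\lambda$, with the following property. If $t\ge\log(n/\delta)$ and $Q_t\le c_\delta t$, then with probability at least $1-\delta$,
\[
\|\beta_i(t)-\beta_i^*\|_1\ge\frac{c_\delta\sqrt t}{H\sqrt{\log n}\;Q_t}.
\]
\item[(ii)] Let $0<\eta\le1-\zeta_i^*$ and $\eta^2(tv+M_t)\le\sigma_i^2/2$. There is a second economy, which differs only in $m_i$ and in having $\beta_i^*+\eta u$ in place of $\beta_i^*$, with the following property. Every estimator of the returns to scale of firm $i$, based on all outputs up to date $t$, errs by at least $\eta/2$ with probability at least $1/4$ in one of the two economies.
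\end{itemize}
\end{proposition}

Take $v=1/K$ and ignore $H$ and logarithms. Part (i) then gives an error of order at least $K/\sqrt t$ at dates $t\ge K$, unless reallocation exceeds $t/K$. Part (ii) shows that a polynomial dependence on $K$ is not peculiar to the MAP rule. Without reallocation, no method that allows for many small suppliers can determine the returns to scale within $\eta$ before a date of order $K/\eta^2$.

\section{Application to power-law networks}\label{sec:power}

Granular fluctuations arise when firm sizes or weighted numbers of customers have a tail index below two \citep{gabaix,acot}. We ask whether the same condition speeds up learning.

Fix an integer $d\ge2$, a total elasticity $a\in(0,\phi]$ and a tail index $\chi>1$. Each sector makes $d$ independent draws from the distribution $\omega_j\propto j^{-1/\chi}$ on $\{1,\dots,n\}$, independently of the other sectors. The entry $\beta^*_{ij}$ is $a/d$ times the number of draws of sector $i$ that equal $j$. Expected numbers of customers then follow a power law with tail index $\chi$. Put
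\[
q=1-\frac1\chi,\qquad \theta=\frac{\log(1/a)}{\log d}.
\]

\begin{proposition}[Exponent of the diversification index]\label{prop:power}
In this random network, with $\slo\le\sigma_i\le\shi$,
\[
\frac{\log K}{\log n}\ \longrightarrow\ \nu:=\min\{1,\ 2q(1+\theta)\}\qquad\text{in probability as }n\to\infty .
\]
Consequently, with probability tending to one, $K_i$ and $\E\|U_i\|_1$ are $n^{\nu+o(1)}$ for all $i$.
\end{proposition}

The exponent tends to zero as $\chi$ approaches the Zipf value one. It is below one exactly when
\[
\chi<\chi_c:=\frac{2+2\theta}{1+2\theta},
\]
and $\chi_c<2$. For instance, $d=4$ and $a=1/2$ give $\chi_c=3/2$.

By comparison, sector $1$ receives a fraction of order $n^{-q}$ of all draws, so average log output has variance at least of order $n^{-2q}$. For $\chi_c<\chi<2$ this is polynomially larger than $1/n$, and yet the learning exponent is the same as in the ring. The reason is that the slowest false belief to be refuted uses the \emph{least} volatile basket. This basket consists of sectors whose supply chains stay away from the large suppliers for many steps, and each step damps a shock by the factor $a$.

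\section{Conclusions}\label{sec:concl}

In the Cobb--Douglas economy studied here, supply shocks are enough for long-memory firms to learn the input-output matrix. When productivity is also unknown, the asymptotic speed is governed, up to logarithms, by the volatility that cannot be diversified away. Firms with few suppliers in a well-diversified economy believe in links that do not exist and overestimate their returns to scale. Dependence on common suppliers, which is a source of aggregate risk, reduces this error.

Two questions remain. Our finite-time upper bound needs a planning period, and we do not know whether the particular equilibrium of Proposition~\ref{prop:eq} satisfies it with $D=1$. Our finite-time lower bound contains the reallocation term $M_t$, so it does not exclude that early mistakes accelerate the first phase of learning in a diversified economy. Propositions~\ref{prop:conv} and~\ref{prop:main} are subject to neither restriction.

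\begin{thebibliography}{99}\small
\bibitem[Acemoglu et al.(2012)]{acot} D. Acemoglu, V. M. Carvalho, A. Ozdaglar and A. Tahbaz-Salehi. The network origins of aggregate fluctuations. \emph{Econometrica}, 80:1977--2016, 2012.
\bibitem[Andrews(1999)]{andrews} D. W. K. Andrews. Estimation when a parameter is on a boundary. \emph{Econometrica}, 67:1341--1383, 1999.
\bibitem[Arrow(1962)]{arrow} K. J. Arrow. The economic implications of learning by doing. \emph{Review of Economic Studies}, 29:155--173, 1962.
\bibitem[Bastani et al.(2021)]{bastani} H. Bastani, M. Bayati and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. \emph{Management Science}, 67:1329--1349, 2021.
\bibitem[Boucheron et al.(2013)]{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Gabaix(2011)]{gabaix} X. Gabaix. The granular origins of aggregate fluctuations. \emph{Econometrica}, 79:733--772, 2011.
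\bibitem[Geyer(1994)]{geyer} C. J. Geyer. On the asymptotics of constrained M-estimation. \emph{Annals of Statistics}, 22:1993--2010, 1994.
\bibitem[Horvath(2000)]{horvath} M. Horvath. Sectoral shocks and aggregate fluctuations. \emph{Journal of Monetary Economics}, 45:69--106, 2000.
\bibitem[Kaji et al.(2026)]{kky} T. Kaji, M. Kandori and Y. Yamamoto. Persistent misperception with correctly specified models, Part I: General smooth policy. arXiv:2611.39026, 2026.
\bibitem[Kannan et al.(2018)]{kannan} S. Kannan, J. Morgenstern, A. Roth, B. Waggoner and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. \emph{NeurIPS}, 2018.
\bibitem[Kreps(1998)]{kreps} D. M. Kreps. Anticipated utility and dynamic choice. In \emph{Frontiers of Research in Economic Theory}. Cambridge University Press, 1998.
\bibitem[Lai and Robbins(1982)]{lairobbins} T. L. Lai and H. Robbins. Iterated least squares in multiperiod control. \emph{Advances in Applied Mathematics}, 3:50--73, 1982.
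\bibitem[Lai and Wei(1982)]{laiwei} T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics}, 10:154--166, 1982.
\bibitem[Long and Plosser(1983)]{longplosser} J. B. Long and C. I. Plosser. Real business cycles. \emph{Journal of Political Economy}, 91:39--69, 1983.
\bibitem[Meinshausen(2013)]{meinshausen} N. Meinshausen. Sign-constrained least squares estimation for high-dimensional regression. \emph{Electronic Journal of Statistics}, 7:1607--1631, 2013.
\bibitem[Nasini et al.(2025)]{nnw} S. Nasini, R. Nessah and B. Wigniolle. Learning paths to multi-sector equilibrium: Belief dynamics under uncertain returns to scale. arXiv:2512.07013, 2025.
\bibitem[Oliveira(2016)]{oliveira} R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probability Theory and Related Fields}, 166:1175--1194, 2016.
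\bibitem[Rothschild(1974)]{rothschild} M. Rothschild. A two-armed bandit theory of market pricing. \emph{Journal of Economic Theory}, 9:185--202, 1974.
\bibitem[Simchowitz et al.(2018)]{simchowitz} M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht. Learning without mixing: Towards a sharp analysis of linear system identification. \emph{COLT}, 2018.
\bibitem[Sivakumar et al.(2020)]{sivakumar} V. Sivakumar, Z. S. Wu and A. Banerjee. Structured linear contextual bandits: A sharp and geometric smoothed analysis. \emph{ICML}, 2020.
\bibitem[Slawski and Hein(2013)]{slawski} M. Slawski and M. Hein. Non-negative least squares for high-dimensional linear models: Consistency and sparse recovery without regularization. \emph{Electronic Journal of Statistics}, 7:3004--3056, 2013.
\bibitem[Vershynin(2018)]{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
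\end{thebibliography}

\appendix

\section{Mathematical proofs}\label{app:proofs}

We write $B=B^*$, $\|u\|_M=(u\T Mu)^{1/2}$ and $\kappa=\shi^2/(1-\phi^2)$. The $\sigma$-field generated by the shocks up to date $t$ is $\mathcal F_t$. The rows of $B$ sum to at most $\phi$, so $\|B\T u\|_1\le\phi\|u\|_1$. Hence
\begin{equation}\label{eq:norms}
\|\Sigma^{1/2}(B\T)^ku\|_2\le\shi\phi^k\|u\|_1,\qquad \slo\|u\|_2\le\|u\|_\Gamma\le\sqrt\kappa\,\|u\|_1 .
\end{equation}
The process $X(t)$ differs by a geometrically decaying term from a stationary ergodic Gaussian process with covariance $\Gamma$. We apply the ergodic theorem to $X$ through this coupling.

We use two standard facts about a standard Gaussian vector $\xi$.
\begin{itemize}
\item[(G1)] If $f$ is $1$-Lipschitz, then $\operatorname{Var}f(\xi)\le1$ and $\Pp(f(\xi)>\E f(\xi)+x)\le e^{-x^2/2}$ for $x>0$ \citep[Theorems 3.20 and 5.6]{blm}.
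\item[(G2)] If $\Xi$ is a $t\times n$ matrix of independent standard Gaussians and $T\subset\R^n$ is bounded, then
$\E\sup_{y\in T}\|\Xi y\|_2\le C\big(\sqrt t\,\sup_{y\in T}\|y\|_2+\E\sup_{y\in T}\xi\T y\big)$.
This is Chevet's inequality \citep[Theorem 8.7.1]{vershynin}.
\end{itemize}

\subsection*{Proposition \ref{prop:eq}}

\begin{proof}
The rows of $\hat B$ sum to at most $\phi$. So $R$ is well defined, solves $R_j=1+\rho\sum_i\hat\beta_{ij}R_i$, and satisfies $1\le R_j\le\sum_kR_k\le n/(1-\phi)$.

Let $(l_i,y_i)$ be the proposed plan. The believed price of good $i$ next period is $R_i$ divided by the believed output of this plan. The discounted expected profit from a plan $(l,y)$ is therefore
\[
\rho R_i\,(l/l_i)^{1-\phi}\prod_j(y_j/y_{ij})^{\hat\beta_{ij}}-l-\sum_jp_j(t)y_j .
\]
This function is concave. Its gradient vanishes at $(l_i,y_i)$, because $l_i=\rho(1-\phi)R_i$ and $p_j(t)y_{ij}=\rho\hat\beta_{ij}R_i$. Total spending on good $j$ is $1+\rho\sum_i\hat\beta_{ij}R_i=p_j(t)x_j(t-1)$, so its market clears. The remaining labor produces the numeraire.

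Finally, $\rho\phi(1-\phi)n^{-3}\le h_{ij}\le1$ and $\rho(1-\phi)\le l_i\le n$, and both are continuous functions of $B(kD)$.
\end{proof}

\subsection*{Lemma \ref{lem:split}}

\begin{proof}
Let $\mu(t)=\log x(t)-X(t)$. By \eqref{eq:tech}, $\mu(t)=B\mu(t-1)+f(t)$, where
\[
f_i(t)=m_i+(1-\phi)\log l_i(t)+\sum_j\beta^*_{ij}\log h_{ij}(t).
\]
Since $\|f(t)\|_\infty\le2H$, induction gives $\|\mu(t)\|_\infty\le2H/(1-\phi)$. Now $b_{ij}(t)=\log h_{ij}(t)+\mu_j(t-1)$. This gives the bound and shows that $b_i(t)$ depends only on the shares and labor inputs up to date $t$. If these converge, so does $f(t)$, and $\mu(t)\to(I-B)^{-1}\lim f(t)$.
\end{proof}

\subsection*{The estimation error}

Fix a firm $i$ that uses \eqref{eq:PD}, and drop the index $i$ from $z$, $b$ and $\lambda$. Let $\bar z=t^{-1}\sum_{\ell\le t}z(\ell)$ if productivity is unknown, and $\bar z=0$ if it is known. Define
\[
V=\sum_{\ell\le t}(z(\ell)-\bar z)(z(\ell)-\bar z)\T,\qquad W=V+\lambda I,\qquad G=\sum_{\ell\le t}(z(\ell)-\bar z)\varepsilon_i(\ell)+\lambda(\beta_i(0)-\beta_i^*).
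\]
Expanding \eqref{eq:PD} shows that $\Delta=\beta_i(t)-\beta_i^*$ minimizes
\[
\Phi(u)=\|u\|_W^2-2G\T u\qquad\text{over }u\ge-\beta_i^* .
\]
The vector $s\Delta$ is feasible for $s\in[0,1]$, so the derivative of $\Phi(s\Delta)$ at $s=1$ is non-positive. Thus
\begin{equation}\label{eq:basic}
\|\Delta\|_V^2\le G\T\Delta\le\|G\|_\infty\|\Delta\|_1 .
\end{equation}
Centering can only decrease $V$ as a quadratic form. Lower bounds on $V$ therefore need to be proved only for unknown productivity.

\begin{lemma}\label{lem:score}
Let Assumptions~\ref{ass:tech} and~\ref{ass:alloc} hold, let $\delta\in(0,\frac12]$, and put $L=\log(n/\delta)$.
\begin{itemize}
\item[(i)] For a fixed set $J$ of at least $L$ dates, $\max_j\sum_{\ell\in J}z_j(\ell)^2\le CH^2|J|$ with probability at least $1-\delta/4$.
\item[(ii)] For $t\ge L$, $\|G\|_\infty\le CH\sqrt{tL}$ with probability at least $1-\delta/2$.
\end{itemize}
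\end{lemma}

\begin{proof}
(i) The vector $(X_j(\ell-1))_{\ell\in J}$ is a linear function of the standardized shocks. By \eqref{eq:norms}, the contribution of lag $k$ has operator norm at most $\shi\phi^k$, so the whole map has norm at most $\shi/(1-\phi)$. The length of the vector has mean at most $\sqrt{\kappa|J|}$. By (G1) and a union bound, all $n$ lengths are at most $\sqrt{\kappa|J|}+C\sqrt L$ with probability at least $1-\delta/4$. It remains to add the bound on $b$ from Lemma~\ref{lem:split}.

(ii) Put $A_j=\sum_{\ell\le t}z_j(\ell)\varepsilon_i(\ell)$ and $S_j=\sum_{\ell\le t}z_j(\ell)^2$. Since $z(\ell)$ is $\mathcal F_{\ell-1}$-measurable, $\exp(sA_j-s^2\sigma_i^2S_j/2)$ has mean one for every real $s$. Hence
\[
\Pp(|A_j|>x,\ S_j\le y)\le2e^{-x^2/(2\sigma_i^2y)}.
\]
On the event in (i) with $J=\{1,\dots,t\}$, we have $S_j\le CH^2t$ and $|\bar z_j|\le CH$. Outside a further event of probability $\delta/4$, we thus have $\max_j|A_j|\le CH\sqrt{tL}$ and $|\sum_{\ell\le t}\varepsilon_i(\ell)|\le C\sqrt{tL}$. The prior contributes at most $\overline\lambda$ to each coordinate of $G$.
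\end{proof}

\subsection*{Proposition \ref{prop:conv}}

\begin{proof}
(i) Lemma~\ref{lem:score}(ii) with $\delta=t^{-2}$ and the Borel--Cantelli lemma give $\|G\|_\infty=O(\sqrt{t\log t})$ almost surely. By \eqref{eq:basic}, it suffices to show that the least eigenvalue of $V/t$ stays away from zero for large $t$.

For a unit vector $u$, let $\psi_u(x)=(|u\T x|-r)^+$ with $r=1+2\sqrt n\,\bar H$. The time average of $X$ eventually has length at most one. From then on, Lemma~\ref{lem:split} gives
\[
|u\T(z(\ell)-\bar z)|\ge\psi_u(X(\ell-1))\qquad\text{for all }\ell\le t\text{ and all unit }u.
\]
By the ergodic theorem, $t^{-1}\sum_{\ell\le t}\psi_u(X(\ell-1))$ converges to a limit that is at least $\E(\slo|\xi_1|-r)^+>0$. The convergence is uniform on the sphere, because $|\psi_u(x)-\psi_{u'}(x)|\le\|u-u'\|_2\|x\|_2$. The Cauchy--Schwarz inequality now gives the eigenvalue bound.

(ii) Let $r(t)=s_i(t)-m_i-z(t)\T\beta_i(t)$. The first-order conditions of \eqref{eq:PI} give
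\[
z_1(t)\,r(t)\le\lambda(\beta_{i1}(t)-\beta_{i1}(t-1))\le\lambda\|\beta_i(t)\|_1 .
\]
Suppose that $X(t-1)\in[\bar H+1,\bar H+2]^n$. Then every coordinate of $z(t)$ lies in $[1,2\bar H+2]$, and so
\[
\varepsilon_i(t)-(2\bar H+2)\|\beta_i(t)\|_1\le r(t)\le\lambda\|\beta_i(t)\|_1 .
\]
If also $\varepsilon_i(t)>A(\lambda+2\bar H+2)$, it follows that $\zeta_i(t)>A$. The stationary law of $(X(t-1),\varepsilon_i(t))$ is a non-degenerate Gaussian. By the ergodic theorem, the two conditions hold together on a set of dates of positive lower density. Taking $A$ in the integers gives the claim for all $A$ at once.
\end{proof}

\subsection*{Lemma \ref{lem:K}}

\begin{proof}
(i) The definitions and \eqref{eq:norms} give $1/\kappa\le K\le K_i\le n/\slo^2$. A vector $u$ of independent random signs on $\mathcal S_i$ lies in $\mathcal C_i$, with $\|u\|_1=d_i$ and $\E\|u\|_\Gamma^2\le\kappa d_i$. Hence $K_i\ge d_i/\kappa$.

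For $u\in\mathcal C_i$, the negative part $u^-$ is supported on $\mathcal S_i$, so $\|u^-\|_1\le\sqrt{d_i}\,\|u\|_\Gamma/\slo$. The positive part satisfies
\[
\|u^+\|_1\le\sqrt K\,\|u^+\|_\Gamma\le\sqrt K\,\big(\|u\|_\Gamma+\sqrt\kappa\,\|u^-\|_1\big).
\]
Since $K\ge1/\kappa$, these give $K_i\le C(1+d_i)K$.

(ii) The squared spectral norm of $B$ is at most the product of its largest row sum and its largest column sum, hence at most $\phi$. So $\Gamma\preceq\shi^2(1-\phi)^{-1}I$. Take $u=\one$.

(iii) If $u\ge0$ and $\|u\|_1=1$, the coordinates of $B\T u$ on the given set sum to at least $a$. Hence $\|u\|_\Gamma^2\ge\slo^2\|B\T u\|_2^2\ge\slo^2a^2/k$.
\end{proof}

\subsection*{Proposition \ref{prop:main}}

\begin{proof}
\emph{Step 1: the limit law.} By Proposition~\ref{prop:conv}(i), $B(t)\to B^*$ almost surely. Assumption~\ref{ass:passive} and Lemma~\ref{lem:split} then give $b(t)\to b^\circ$. By the ergodic theorem, $\bar z\to b^\circ$ and $V/t\to\Gamma$ almost surely. Write
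\[
\frac{G}{\sqrt t}=\frac1{\sqrt t}\sum_{\ell\le t}(z(\ell)-b^\circ)\varepsilon_i(\ell)-(\bar z-b^\circ)\frac1{\sqrt t}\sum_{\ell\le t}\varepsilon_i(\ell)+O(t^{-1/2}).
\]
The second term tends to zero in probability. The first is a normalized martingale whose increments have bounded fourth moments and whose conditional covariance tends to $\sigma_i^2\Gamma$. By the martingale central limit theorem, $G/\sqrt t$ converges in distribution to $\sigma_ig$.

Since $\Delta\to0$, the constraints $u_j\ge-\beta^*_{ij}$ for $j\in\mathcal S_i$ are eventually slack. By convexity, $\sqrt t\,\Delta$ then minimizes $u\T(W/t)u-2u\T G/\sqrt t$ over $\mathcal C_i$. This minimizer is a continuous function of the positive definite matrix and of the linear term. The continuous mapping theorem gives the limit $\sigma_iU_i$.

\emph{Step 2: the upper bound.} Write $U=U_i$ and $Z=\|U\|_\Gamma$. The vector $\Gamma^{1/2}U$ is the Euclidean projection of the standard Gaussian vector $\Gamma^{-1/2}g$ onto the convex cone $\Gamma^{1/2}\mathcal C_i$. So $Z$ is a $1$-Lipschitz function of that vector, and
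\begin{equation}\label{eq:proj}
Z^2=g\T U\le\|g\|_\infty\|U\|_1,\qquad g\T w\le Z\|w\|_\Gamma\quad\text{for all }w\in\mathcal C_i .
\end{equation}
By \eqref{eq:K}, $\|U\|_1^2\le K_iZ^2$, and hence $\|U\|_1\le K_i\|g\|_\infty$. As $\Gamma_{jj}\le\kappa$, we have $\E\|g\|_\infty\le\sqrt{2\kappa\log 2n}$. This proves the upper bound.

\emph{Step 3: a lower bound on $Z$.} Choose $u\in\mathcal C_i$ with $\|u\|_1=1$ and $\|u\|_\Gamma^2=1/K_i$. Since $\Gamma\succeq\slo^2I$, we can write $g=\slo\,\xi+g'$, where $\xi$ is standard Gaussian and $g'$ is a centered Gaussian vector independent of $\xi$. We tilt $u$ towards the noise by setting
\[
w_j=u_j+|u_j|\operatorname{sign}\xi_j .
\]
Then $w\in\mathcal C_i$ and $\E\,g\T w=\slo\sqrt{2/\pi}$. The signs are independent and centered, so by \eqref{eq:norms},
\[
\E\|w\|_\Gamma^2=\|u\|_\Gamma^2+\sum_ju_j^2\,\Gamma_{jj}\le\frac{1+\kappa/\slo^2}{K_i}.
\]
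The second relation in \eqref{eq:proj} and the Cauchy--Schwarz inequality give $\E Z^2\ge cK_i$.

Taking $w$ to be the first coordinate vector in \eqref{eq:proj} shows that $Z\ge N^+$ for a standard Gaussian variable $N$. So $\E Z\ge(2\pi)^{-1/2}$, and (G1) gives $\E Z^2\le(\E Z)^2+1\le(1+2\pi)(\E Z)^2$. Therefore
\begin{equation}\label{eq:EZ}
(\E Z)^2\ge cK_i .
\end{equation}

\emph{Step 4: the lower bound.} We claim that $\Pp(Z\ge\E Z/16)\ge0.4$. If $\E Z\ge4$, this follows from Chebyshev's inequality. Otherwise it follows from $\Pp(N\ge1/4)>0.4$. By Markov's inequality, $\|g\|_\infty\le C\sqrt{\log n}$ with probability at least $0.9$. So \eqref{eq:proj} gives
\[
\|U\|_1\ge c\,(\E Z)^2/\sqrt{\log n}\qquad\text{with probability at least }0.3 .
\]
Together with \eqref{eq:EZ}, this proves both lower bounds. It also gives $\E\|U\|_1\ge c\sqrt{K_i/\log n}\;\E Z$.

\emph{Step 5: the bias.} The limit of $\sqrt t\,(\zeta_i(t)-\zeta_i^*)$ is $\sigma_i\one\T U$. The negative part of $U$ is supported on $\mathcal S_i$, so
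\[
\E\|U\|_1-\E\,\one\T U=2\,\E\|U^-\|_1\le2\sqrt{d_i}\;\E Z/\slo .
\]
By Step 4, the right side is at most $\frac12\E\|U\|_1$ when $K_i\ge Cd_i\log n$.
\end{proof}

\subsection*{Proposition \ref{prop:upper}}

\begin{proof}
We combine a martingale small-ball bound, as in \citet{simchowitz}, with Maurey's sampling argument, as in the transfer principle of \citet{oliveira}. In both parts of the proposition we have $D\ge2$ and $t\ge CD\log(n/\delta)$.

\emph{Step 1: one direction.} Let $N=\lfloor t/D\rfloor-1$, and define
\[
Y_k=z((k+1)D)-z(kD)\quad(1\le k\le N),\qquad S=\sum_{k=1}^NY_kY_k\T .
\]
Each date appears in at most two differences, so $S\preceq4V$. By Lemma~\ref{lem:split}, conditionally on $\mathcal F_{kD}$ the vector $Y_k$ is Gaussian with covariance
\[
\Gamma'=\sum_{r=0}^{D-2}B^r\Sigma(B\T)^r .
\]
Whatever its conditional mean, $|w\T Y_k|\ge\|w\|_{\Gamma'}/2$ has conditional probability at least $0.6$. Since $Y_k$ is $\mathcal F_{(k+1)D}$-measurable, the Azuma--Hoeffding inequality shows that this event occurs for at least $N/2$ indices, except with probability $e^{-N/50}$. So for each fixed $w$, with probability at least $1-e^{-N/50}$,
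\begin{equation}\label{eq:ball}
\|w\|_S^2\ge\tfrac N8\|w\|_{\Gamma'}^2 .
\end{equation}

\emph{Step 2: all directions.} Let $r=\lfloor N/(100\log2n)\rfloor\ge1$. There are at most $(2n)^r\le e^{N/100}$ averages of $r$ signed coordinate vectors. Hence \eqref{eq:ball} holds for all of them, except with probability $e^{-N/100}\le\delta/4$. By Lemma~\ref{lem:score}(i), $\max_jS_{jj}\le CH^2N$ except with probability $\delta/4$.

Fix an outcome at which both statements hold, and any $u$ with $\|u\|_1=1$. Draw $r$ indices independently with probabilities $|u_j|$, and let $w$ be the average of the corresponding coordinate vectors, each with the sign of $u_j$. The mean of $w$ is $u$. Averaging \eqref{eq:ball} over $w$ gives
\[
\|u\|_S^2+\frac{\max_jS_{jj}}{r}\ \ge\ \E_w\|w\|_S^2\ \ge\ \frac N8\,\E_w\|w\|_{\Gamma'}^2\ \ge\ \frac N8\|u\|_{\Gamma'}^2 .
\]
Thus, with probability at least $1-\delta/2$,
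\begin{equation}\label{eq:design}
\|u\|_V^2\ge\frac{ct}{D}\|u\|_{\Gamma'}^2-CH^2\log n\,\|u\|_1^2\qquad\text{for all }u\in\R^n .
\end{equation}

\emph{Step 3: part (i).} By \eqref{eq:norms} and the condition on $D$, every $u\in\mathcal C_i$ satisfies
\[
\|u\|_{\Gamma'}^2\ge\|u\|_\Gamma^2-\kappa\phi^{2(D-1)}\|u\|_1^2\ge\frac{\|u\|_1^2}{2K_i}.
\]
The condition on $t$ and \eqref{eq:design} then give $\|\Delta\|_V^2\ge ct\|\Delta\|_1^2/(DK_i)$. By \eqref{eq:basic}, $\|\Delta\|_1\le CDK_i\|G\|_\infty/t$. Lemma~\ref{lem:score}(ii) completes the proof of (i).

\emph{Step 4: part (ii).} The feasible set is still convex and contains $\beta_i^*$, so \eqref{eq:basic} holds. Now $\one\T\Delta=0$, and $\Gamma'\succeq\slo^2I$. Hence
\[
\|\Delta\|_1=2\|\Delta^-\|_1\le2\sqrt{d_i}\,\|\Delta\|_{\Gamma'}/\slo .
\]
The argument of Step 3 applies with $d_i$ in place of $K_i$.
\end{proof}

\subsection*{Corollary \ref{cor:time}}

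\begin{proof}
The upper bound is Proposition~\ref{prop:upper}(i) with $\delta=1/4$, since $K_i\ge c$ and $\eta\le1$. By Proposition~\ref{prop:main}, there is $A\ge cK_i/\sqrt{\log n}$ such that $\Pp(\sqrt t\,\|\Delta\|_1>A)>1/4$ for all large $t$. Taking $t=\lfloor A^2/\eta^2\rfloor$ shows that $T_i(\eta)>t$ for all small $\eta$.
\end{proof}

\subsection*{Proposition \ref{prop:lower}}

\begin{proof}
Let $\bar b$ attain the minimum in \eqref{eq:M}. Let $\mathbf X$ and $\mathbf A$ be the $t\times n$ matrices with rows $X(\ell-1)\T$ and $(b(\ell)-\bar b)\T$. Let $e\in\R^t$ be the vector $(\varepsilon_i(\ell))_{\ell\le t}$ minus its average, and put $g=\mathbf X\T e$. For unknown productivity,
\[
G=g+\mathbf A\T e+\lambda(\beta_i(0)-\beta_i^*),\qquad \|w\|_W\le\|\mathbf Xw\|_2+\|\mathbf Aw\|_2+\sqrt\lambda\,\|w\|_2 .
\]
For (i), we evaluate $\Phi$ along the part of $u$ on which $G$ is positive.

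\emph{Step 1: every part of $u$ has small norm.} We show that
\begin{equation}\label{eq:sub}
\E\sup_{0\le w\le u}\|w\|_W\le C\sqrt{Q_t}.
\end{equation}
Let $0\le w\le u$. Then $\|w\|_2\le1$, and Jensen's inequality gives $\|\mathbf Aw\|_2^2\le\sum_{\ell,j}u_j\mathbf A_{\ell j}^2$, which has mean $M_t$. Splitting $X$ by lags,
\[
\|\mathbf Xw\|_2\le\sum_{k\ge0}\|\Xi\,\Sigma^{1/2}(B\T)^kw\|_2 ,
\]
where $\Xi$ is the $t\times n$ matrix of standardized shocks. Put $v_k=\|\Sigma^{1/2}(B\T)^ku\|_2^2$, so that $\sum_kv_k=v$. Because $B$ is non-negative, $\|\Sigma^{1/2}(B\T)^kw\|_2^2\le v_k$. By \eqref{eq:norms},
\[
\E\sup_{0\le w\le u}\xi\T\Sigma^{1/2}(B\T)^kw\le\sum_ju_j\,\E|(B^k\Sigma^{1/2}\xi)_j|\le\shi\phi^k .
\]
So (G2) gives $\E\sup_w\|\mathbf Xw\|_2\le C+C\sqrt t\sum_k\sqrt{v_k}$. The first $\lceil\log n/\log(1/\phi)\rceil$ terms of this series sum to at most $C\sqrt{v\log n}$, by the Cauchy--Schwarz inequality. The remaining terms sum to at most $C/n\le C\sqrt v$, because $v\ge\slo^2/n$. This proves \eqref{eq:sub}.

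\emph{Step 2: small terms.} Let $y\in\R^t$ be square integrable, with $y_\ell$ measurable with respect to $\mathcal F_{\ell-1}$. Then $\E|y\T e|\le2\sigma_i(\E\|y\|_2^2)^{1/2}$. Indeed, the martingale $\sum_\ell y_\ell\varepsilon_i(\ell)$ has second moment $\sigma_i^2\E\|y\|_2^2$, and the centering term is at most $\|y\|_2\,|\sum_\ell\varepsilon_i(\ell)|/\sqrt t$. Applying this to $\mathbf Xu$ and to the columns of $\mathbf A$ gives
\begin{equation}\label{eq:small}
\E|u\T g|+\E\sum_ju_j|G_j-g_j|\le C\sqrt{Q_t}.
\end{equation}

\emph{Step 3: most coordinates of $g$ are large.} Fix $j\ne i$ and condition on the shocks of all sectors other than $j$. This fixes $e$. Put $e'=(e_2,\dots,e_t)$. Up to an additive constant, $g_j=e'^\top T\,(\varepsilon_j(1),\dots,\varepsilon_j(t-1))\T$, where $T$ is the lower triangular Toeplitz matrix with $(B^k)_{jj}$ on its $k$-th subdiagonal.

Regard $B$ as the transition matrix of a killed Markov chain, and let $f_k$ be the probability of a first return to $j$ at step $k$. The renewal equation gives $T^{-1}=I-F$, where $F$ has $f_k$ on its $k$-th subdiagonal. Since $\sum_kf_k\le1$, we have $\|T^{-1}\|\le2$. So $g_j$ is conditionally Gaussian with standard deviation at least $\slo\|e'\|_2/2$. With $\mathcal E=\{\|e'\|_2\ge\sigma_i\sqrt t/2\}$, it follows that
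\[
\Pp(\mathcal E,\ |g_j|\le s\sqrt t)\le Cs\qquad\text{for all }s>0 .
\]
The hypothesis $Q_t\le c_\delta t$ implies $t\ge1/c_\delta$ and $v\le c_\delta/\log2$. For small $c_\delta$, we thus have $\Pp(\mathcal E)\ge1-\delta/8$ and $u_i\le\sqrt v/\slo\le1/4$. By Markov's inequality,
\[
\Pp\Big(\mathcal E,\ \sum_{j\ne i}u_j1\{|g_j|\le s\sqrt t\}>\tfrac14\Big)\le4Cs .
\]
Choose $s=\delta/(32C)$. Then $\sum_ju_j|g_j|\ge s\sqrt t/2$ with probability at least $1-\delta/4$.

\emph{Step 4: proof of (i).} By Markov's inequality, the random quantities in \eqref{eq:sub} and \eqref{eq:small} are all at most $C\sqrt{Q_t}/\delta$, except with probability $\delta/4$. Work on this event, on the event of Step 3 and on the event of Lemma~\ref{lem:score}(ii). Together they have probability at least $1-\delta$. Let $w_j=u_j1\{G_j>0\}$. If $c_\delta$ is small enough,
\[
G\T w=\sum_ju_jG_j^+\ge\frac12\sum_ju_j|g_j|-\frac12|u\T g|-\sum_ju_j|G_j-g_j|\ge\frac{s\sqrt t}{8}.
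\]
Every non-negative multiple of $w$ is feasible, so
\[
-2\|G\|_\infty\|\Delta\|_1\le\Phi(\Delta)\le\min_{r\ge0}\Phi(rw)=-\frac{(G\T w)^2}{\|w\|_W^2}\le-\frac{c\,s^2\delta^2\,t}{Q_t}.
\]
Since $\|G\|_\infty\le CH\sqrt{t\log(n/\delta)}$, part (i) follows after decreasing $c_\delta$.

\emph{Step 5: proof of (ii).} In the second economy, firm $i$ has parameters $\beta_i^*+\eta u$ and $m_i-\eta u\T\bar b$. Its returns to scale are $\zeta_i^*+\eta\le1$. Shares and labor are the same functions of past outputs as before. Given the past, the two laws of $\log x(\ell)$ differ only in the mean of coordinate $i$, by $\eta u\T(z(\ell)-\bar b)$. By the chain rule, the Kullback--Leibler divergence between the laws of the two histories is
\[
\frac{\eta^2}{2\sigma_i^2}\,\E\|(\mathbf X+\mathbf A)u\|_2^2\le\frac{\eta^2(tv+M_t)}{\sigma_i^2}\le\frac12 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. No estimate can be at distance less than $\eta/2$ from both $\zeta_i^*$ and $\zeta_i^*+\eta$. The two error probabilities therefore sum to at least $1/2$.
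\end{proof}

\subsection*{Proposition \ref{prop:power}}

\begin{proof}
In this proof, constants may also depend on $a$, $d$ and $\chi$. Put $\Omega(m)=\sum_{j\le m}\omega_j$. Then
\[
\omega_j\asymp j^{q-1}n^{-q},\qquad m/n\le\Omega(m)\le C(m/n)^q .
\]
Distances are measured along the edges that lead from a sector to its suppliers.

\emph{Step 1: every sector is close to sector $1$.} Fix $0<\eta<1-q$ and let $N=\lceil n^{q+\eta}\rceil$. Explore the network from a sector $i$ in breadth-first order, revealing the $d$ draws of each sector when it is processed. Call a draw a \emph{repeat} if it gives a sector that has already been discovered. For large $n$, each of the first $dN$ draws is a repeat with conditional probability at most $\Omega(dN)\le n^{-\eta'}$, for some $\eta'>0$. Fix an integer $m_0>2/(\eta\eta')$. With probability tending to one, the following three statements hold.

\begin{itemize}
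\item[(a)] For all $i$ and all $m_0\le m\le N$, if $m$ sectors are processed, their draws contain at most $\eta m$ repeats. For given $i$ and $m$ this fails with probability at most $2^{dm}n^{-\eta\eta'm}$, and the sum over $i$ and $m$ tends to zero.
\item[(b)] For all $i$, if $N$ sectors are processed, one of their draws is sector $1$. This fails with probability at most $n(1-\omega_1)^N\le ne^{-cn^\eta}$.
\item[(c)] No non-empty set of fewer than $m_0$ sectors contains all the suppliers of its members. In a minimal such set, of size $m$, every member is drawn by some member. There are at most $m^{dm}$ patterns of draws. For members $j_1,\dots,j_m$, each pattern has probability at most $\omega_1^{(d-1)m}\omega_{j_1}\cdots\omega_{j_m}$. Summing over the members gives at most $m^{dm}\omega_1^{(d-1)m}\to0$.
\end{itemize}

Let $n_r$ be the number of sectors within distance $r$ of $i$. By (c), $n_{r+1}>n_r$ while $n_r<m_0$. By (a), $n_{r+1}\ge(d-\eta)n_r$ while $m_0\le n_r\le N$. By (b), sector $1$ is therefore within distance
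\[
k=m_0+2+\lceil\log N/\log(d-\eta)\rceil
\]
of every sector.

\emph{Step 2: the upper bound on $K$.} Let $u\ge0$ with $\|u\|_1=1$. Each edge has weight at least $a/d$, so Step 1 gives $\sum_{r\le k}((B\T)^ru)_1\ge(a/d)^k$. Hence
\[
\|u\|_\Gamma^2\ge\frac{\slo^2(a/d)^{2k}}{k+1}=\frac{\slo^2\,d^{-2k(1+\theta)}}{k+1}.
\]
Since $\eta$ is arbitrary, $K\le n^{2q(1+\theta)+o(1)}$ with probability tending to one. Also $K\le Cn$, so $K\le n^{\nu+o(1)}$.

\emph{Step 3: sheltered sectors.} Let $\bar r=\lceil\log n/\log(1/a)\rceil$. For $0\le r\le\bar r$, define
\[
\mathcal H_r=\{j:\ \Omega(j)\le d^{-r}\bar r^{-2}\}.
\]
These sets of large suppliers decrease with $r$, and they satisfy $\omega(\mathcal H_r)\le d^{-r}\bar r^{-2}$ and $|\mathcal H_0|\le n\bar r^{-2}$. Call a sector \emph{sheltered} if, for each $r\le\bar r$, no sector at distance exactly $r$ from it belongs to $\mathcal H_r$.

For $r\ge1$, the sectors at distance $r$ come from at most $d^r$ draws that were not revealed earlier in the exploration. So the expected number of sectors that are not sheltered is at most $n(\bar r+1)\bar r^{-2}=o(n)$. With probability tending to one, at least $n/2$ sectors are sheltered. Let $u$ be the uniform distribution on them.

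\emph{Step 4: the variance of the sheltered basket.} The matrix $B/a$ is the transition matrix of the walk that follows one of the $d$ draws of the current sector, chosen uniformly. Thus $a^{-2r}\|(B\T)^ru\|_2^2$ is the probability that two independent walks started from $u$ are at the same sector after $r$ steps. For $r\le\bar r$, a walk from a sheltered sector avoids $\mathcal H_r$ up to step $r$, because the sets decrease. Since $u_j\le2/n$,
\[
\|(B\T)^ru\|_2^2\le4a^{2r}\pi_r .
\]
Here $\pi_r$ is defined from two independent walks of $r$ steps with uniform starting points. It is the probability, given the network, that the first walk avoids $\mathcal H_r$ and the second visits a sector visited by the first.

To bound $\E\pi_r$, reveal each draw only when a walk uses it. Let $J$ be the set visited by the first walk. Apart from its starting point, each member of $J$ comes from one of at most $r$ new draws. Hence
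\[
\E\,\omega(J\setminus\mathcal H_r)\le\frac1n+r\sum_{j\notin\mathcal H_r}\omega_j^2 .
\]
The second walk starts in $J$ with probability at most $(r+1)/n$. Otherwise its first entry into $J$ must use a new draw, and this happens with conditional probability at most $r\,\omega(J)$. On the event that the first walk avoids $\mathcal H_r$, we have $J=J\setminus\mathcal H_r$. Therefore
\[
\E\pi_r\le\frac{2r+1}{n}+r^2\sum_{j\notin\mathcal H_r}\omega_j^2 .
\]
For $j\notin\mathcal H_r$ we have $a^r=d^{-r\theta}\le(\bar r^2\,\Omega(j))^\theta$. It follows that
\begin{align*}
\E\sum_{r\le\bar r}a^{2r}\pi_r
&\le\frac Cn+C\bar r^{\,3+4\theta}\sum_{j\le n}\Omega(j)^{2\theta}\omega_j^2\\
&\le\frac Cn+C\bar r^{\,3+4\theta}\,n^{-2q(1+\theta)}\sum_{j\le n}j^{2q(1+\theta)-2}\ =\ n^{-\nu+o(1)} .
\end{align*}
The lags $r>\bar r$ contribute at most $Ca^{2\bar r}\le Cn^{-2}$ to $\|u\|_\Gamma^2$. By Markov's inequality, $1/K\le\|u\|_\Gamma^2\le n^{-\nu+o(1)}$ with probability tending to one.

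Since $d_i\le d$, the statements about $K_i$ and $\E\|U_i\|_1$ follow from Lemma~\ref{lem:K}(i) and \eqref{eq:main}.
\end{proof}

\section{Summary of variables and parameters}\label{app:notation}

\begin{center}\small
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$B^*$, $\beta_i^*$, $\zeta_i^*$ & True elasticity matrix, its row $i$, and the returns to scale of firm $i$\\
$B(t)$, $\beta_i(t)$, $\zeta_i(t)$ & Their MAP estimates after $t$ observations\\
$\mathcal S_i$, $d_i$, $\mathcal C_i$ & Suppliers of firm $i$, their number, and the cone of possible errors\\
$m_i$, $\sigma_i$, $\lambda_i$ & Productivity level, shock size, and weight of the prior\\
$h_{ij}(t)$, $H$, $D$ & Input shares, the bound in Assumption~\ref{ass:alloc}, and the planning period\\
$z_i(t)$, $X(t)$, $b_i(t)$ & Log inputs, their shock component, and their decision component\\
$\Gamma$, $K$, $K_i$ & Covariance of log outputs and the diversification indices\\
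$U_i$, $T_i(\eta)$, $M_t$ & Normalized limit error, learning time, and cumulative reallocation\\
$\chi$, $q$, $\theta$, $\nu$ & Tail index and the exponents of Section~\ref{sec:power}\\
\hline
\end{tabular}
\end{center}

\end{document}
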